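# The Cost of Weak Factors for Inference on Strong Loadings in CP Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Yu (2024) develop inference for linear forms of the loadings in a CP tensor factor model. With $T$ periods and all factors of strength comparable to $\lambda$, their standard error is of order $(\lambda T)^{-1/2}$. We determine what is attainable for a strong factor when up to $s\ge1$ further factors have unrestricted strength. Assume a fixed number of factors, well-conditioned loadings and factor correlations, and standard Gaussian white noise. Let every dimension be of order $n$, with $n\lesssim T\lesssim\lambda$, and with $T\asymp n$ for matrix data. Then the minimax rate is
$$n^{s/(2s+1)}(\lambda T)^{-1/2}.$$
The exponent of $n$ depends on the number of additional factors, and equals $1/3,2/5,3/7,\dots$. When those factors are absent, the optimal length of a uniformly valid confidence interval is of order $n^{1/4}(\lambda T)^{-1/2}$, and intervals of smaller order have worst-case coverage tending to zero. The rate $(\lambda T)^{-1/2}$ is restored if the factors are uncorrelated or the loadings are orthogonal.

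## 1 Introduction

Factor models are used in economics and finance both to compress data and to interpret it. For tensor time series, the canonical polyadic (CP) model is well suited to interpretation, because its loadings are identified without a rotation. One can therefore ask how exposed a particular country or portfolio characteristic is to a particular factor.

Han et al. (2024) estimate this model with uncorrelated factors, and Babii et al. (2022) with orthogonal loadings. Chen, Han and Yu (2024), henceforth CHY, allow correlated factors together with non-orthogonal loadings. Their Theorem 4.4 gives a normal limit for a linear form of a loading vector, assuming that all factor strengths have the same order $\lambda$. For a unit linear form the standard error is of order $(\lambda T)^{-1/2}$, whereas the leading error term for the whole $n$-dimensional vector is $n^{1/2}(\lambda T)^{-1/2}$. Chang et al. (2026) obtain limiting distributions under more general correlation and strength patterns. Both theories concern regimes in which every factor can be recovered.

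In applications, a few dominant factors may be followed by others that are hard to separate from noise. In the portfolio data of CHY, the first eigenvalue carries 86% of the total. One might hope that inference on a dominant factor needs no assumption on the strength of the others. This paper shows that it does, and finds the price of dropping the assumption. The results below are described in the setting of the abstract.

First, $s$ additional factors increase the minimax error by at least the factor $n^{s/(2s+1)}$. This holds even if their number is known, and for any fixed positive bound on factor correlations and loading coherence.

Second, we construct an estimator that attains this rate uniformly over the strengths of the additional factors. It removes part of their bias without requiring their loadings to be estimable. As $s$ increases, the exponent approaches $1/2$, the exponent for the whole vector.

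Third, uniformly valid confidence intervals must pay a factor $n^{1/4}$ even when no additional factor is present. This bound is also attained.

Finally, the loss arises only when the two extensions made by CHY are combined. With uncorrelated factors, or with orthogonal loadings, the rate $(\lambda T)^{-1/2}$ is attainable.

The closest earlier work concerns vector panels. Zhu (2019) finds the minimax rate for a missing entry of a rank-one common component, and shows that an unknown number of factors prevents adaptive inference. Armstrong et al. (2022) treat weak factors as omitted variables in a panel regression. For a regression coefficient in a balanced panel, both papers recover the parametric rate. Here that rate is unattainable although the target factor is strong. To our knowledge, neither the lower nor the upper bound with exponent $s/(2s+1)$ was known.

The proofs use several existing ideas. Moment matching by quadrature is standard for finite mixtures (Wu and Yang, 2020), and we implement it with Jacobi matrices (Golub and Welsch, 1969). Kong and Valiant (2018) estimate a quadratic form in an inverse matrix when the matrix itself cannot be estimated. Our comparison of two mixtures uses information percolation (Abbe and Boix, 2018; Polyanskiy and Wu, 2018). The fourth root for confidence intervals has the same origin as in Li (1989).

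Section 2 presents the model, Section 3 the estimator and Section 4 the theorems. Section 5 concludes. All proofs are in the appendices.

### 1.1 Notations and preliminaries

Write $[q]=\{1,\dots,q\}$. The Euclidean and matrix spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, the outer product is $\otimes$, and $\mathrm i=\sqrt{-1}$. To contract a mode of a tensor with a vector is to take their inner product along that mode.

Time is mode $0$, with $d_0=T$. Put
$$n=\min_{0\le k\le K}d_k,\qquad N=\max_{0\le k\le K}d_k .$$
Limits are taken as $n\to\infty$. Constants $c,C$ may depend on the fixed quantities $K,r,s,\delta,C_0$ below and on constants implicit in the hypotheses. All $O_P$ bounds are uniform over the stated class. Procedures may be randomized.

## 2 Model

Let $K\ge2$ and $r,s\ge1$. We observe
$$\mathcal Y_t=\sum_{i=1}^{R}w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_K},\qquad t\in[T],\tag{1}$$
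where $r\le R\le r+s$, $w_i>0$, $\mathbb Ef_{it}^2=1$ and $\|a_{ik}\|=1$. The first $r$ factors have strength $w_i^2\ge\lambda\ge1$. The other strengths are unrestricted.

Write $A_k=(a_{1k},\dots,a_{Rk})$, $F_t=(f_{1t},\dots,f_{Rt})^\top$ and $\mathbf f_i=(f_{i1},\dots,f_{iT})^\top$. Stacking the observations gives a tensor $\mathcal Y$ with modes $0,\dots,K$.

The target is
$$\tau=u^\top a_{11}$$
for a given unit vector $u$. To fix the label and sign of this loading, we suppose that $a_{11}$ lies in a fixed-size neighborhood of a given unit vector $a^\circ$. We take $|u^\top a^\circ|\le1/2$, so that $u$ is not aligned with the loading, as in Theorem 4.4 of CHY.

## 3 Estimation

The estimator takes $r,s,\lambda,a^\circ$ and a constant $\kappa>0$ as inputs. Let $k_1,k_2$ be two modes of smallest dimension among $\{0,2,\dots,K\}$, and set
$$m=\max(d_{k_1},d_{k_2}).$$
If any operation below is undefined, the estimator returns zero.

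**Step 1: duplication.** Draw an independent standard Gaussian tensor $\mathcal G$ and form $\mathcal Y^\pm=(\mathcal Y\pm\mathcal G)/\sqrt2$.

**Step 2: initialization.** Fit $\sum_j\hat\Lambda_j\otimes_{k=0}^K\hat a_{jk}$ to $\mathcal Y^+$ by least squares. Allow at most $r+s$ terms, with positive weights, unit vectors, and Gram matrices $\succeq\kappa I$ in every mode. Retain the set $\mathcal I$ of terms with $\hat\Lambda_j\ge\sqrt{\lambda T}/4$.

Give label $1$ to the retained term maximizing $|\hat a_{j1}^\top a^\circ|$. If $\hat a_{11}^\top a^\circ<0$, change the signs of both $\hat a_{11}$ and $\hat a_{10}$.

**Step 3: projection.** For $k\ne1$, let $\Pi_k$ project onto the orthogonal complement of $\{\hat a_{jk}:j\in\mathcal I\setminus\{1\}\}$, and put $g_k=\Pi_k\hat a_{1k}/\|\Pi_k\hat a_{1k}\|$. This is the orthogonalization used by CHY. For mode $1$, put
$$\hat u=u-(u^\top\hat a_{11})\hat a_{11},\qquad g_1=\hat u/\|\hat u\| .$$

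Contract $\mathcal Y^-$ with $g_k$ in every mode other than $k_1,k_2$. Apply $\Pi_{k_1}$ and $\Pi_{k_2}$ to the remaining modes. Express the result in orthonormal bases of their ranges beginning with $g_{k_1}$ and $g_{k_2}$. Pad this matrix with independent $N(0,1)$ entries to size $(m+1)\times(m+1)$, and write it as
$$\sqrt m\begin{pmatrix}\tilde x&\tilde q^\top\\ \tilde p&\tilde M\end{pmatrix},\qquad \tilde M\in\mathbb R^{m\times m}.\tag{2}$$
The corner $\tilde x$ measures the error of $u^\top\hat a_{11}$, plus a bias from the omitted factors. We estimate that bias from the other three blocks.

**Step 4: bias correction.** Define
$$\tilde H=\begin{pmatrix}0&\tilde M\\\tilde M^\top&0\end{pmatrix},\qquad \tilde V=\begin{pmatrix}\tilde p&0\\0&\tilde q\end{pmatrix},\qquad 
\hat\Psi(\rho)=\tilde V^\top\{\tilde H-\mathrm i(\rho-\rho^{-1})I\}^{-1}\tilde V-\frac{\mathrm i}{\rho}I_2 .$$
Let $\mathcal B$ be the set of $\pi=(\sigma,\beta,\gamma)\in[0,\infty)^s\times\mathbb R^s\times\mathbb R^s$ with $\|\beta\|,\|\gamma\|\le2/\sqrt\kappa$. For $\pi\in\mathcal B$, put
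$$\Psi_\pi(\rho)=\sum_{l=1}^s\frac{\sigma_l^2}{\sigma_l^2+\rho^2}\begin{pmatrix}\mathrm i\rho\gamma_l^2&\sigma_l\beta_l\gamma_l\\\sigma_l\beta_l\gamma_l&\mathrm i\rho\beta_l^2\end{pmatrix},\qquad\theta(\pi)=\sum_{l=1}^s\sigma_l\beta_l\gamma_l .\tag{3}$$
Choose $\hat\pi\in\mathcal B$ minimizing $\max_{\rho\in\{2,\dots,2s+1\}}\|\hat\Psi(\rho)-\Psi_\pi(\rho)\|$ to within $m^{-1/2}$. Return
$$\hat\tau=u^\top\hat a_{11}+\frac{\sqrt m}{\hat\omega}\{\tilde x-\theta(\hat\pi)\},\qquad\hat\omega=\frac{\hat\Lambda_1}{\|\hat u\|}\prod_{k\ne1}\|\Pi_k\hat a_{1k}\|.\tag{4}$$

Step 2 is nonconvex, and we do not claim that it runs in polynomial time.

## 4 Theory

Fix $\delta\in(0,1)$ and $C_0\ge3$, and use $\kappa=(1-\delta)/2$.

**Assumption 4.1.** The entries of $\mathcal E_1,\dots,\mathcal E_T$ are independent $N(0,1)$ variables, independent of the factors.

**Assumption 4.2.** The matrix $\Sigma_F=\mathbb EF_tF_t^\top$ does not depend on $t$, and $\|\Sigma_F-I\|\le\delta$. Each entry of $T^{-1}\sum_tF_tF_t^\top$ has variance at most $C_0/T$. Also, $\|A_k^\top A_k-I\|\le\delta$ for $k\in[K]$.

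**Assumption 4.3.** We have $w_i^2\ge\lambda$ for $i\le r$, and $\|a_{11}-a^\circ\|\le\sqrt{1-\delta}/4$.

Let $\mathcal P_s$ be the class of specifications of (1) satisfying these assumptions, and let $\mathcal P_0$ be its subclass with $R=r$. The variance condition permits serial dependence. The loading condition is the condition $\delta_{\max}<1$ of CHY.

**Theorem 4.1 (lower bound).** There are constants $c,C>0$ such that, for all large $n$, all $\lambda\ge1$ and all $0<\mu\le c\sqrt n$,
$$\inf_{\tilde\tau}\sup_{P\in\mathcal P_s}P\left(|\tilde\tau-\tau|\ge c\,\frac{\min\{\mu,(n/\mu^2)^s\}}{\sqrt{\lambda T}}\right)\ge\frac13 .$$
The supremum may be restricted to models with $R=r+s$, bounded centered i.i.d. $F_t$, and
$$\lambda\le w_i^2\le2\lambda\quad(i\le r),\qquad C^{-1}\mu^2\le Tw_i^2\le C\mu^2\quad(i>r).$$
In particular, $\mu=n^{s/(2s+1)}$ gives the lower bound $c\,n^{s/(2s+1)}(\lambda T)^{-1/2}$.

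The restricted models satisfy the noise, tail, mixing and coherence assumptions of CHY. They do not contradict Theorem 4.4 there, which assumes comparable strengths. They show that no estimator keeps its rate when additional factors have strengths in the range $1/T\ll w_i^2\ll n/T$.

**Theorem 4.2 (upper bound).** If $\lambda T\gtrsim N^2$, the estimator (4) satisfies, over $\mathcal P_s$,
$$\hat\tau-\tau=O_P\big(m^{s/(2s+1)}(\lambda T)^{-1/2}\big).$$

Consider the regime
$$d_1\asymp\cdots\asymp d_K\lesssim T\lesssim\lambda,\qquad\text{with }T\asymp d_1\text{ if }K=2.\tag{5}$$
Here $m\asymp n$ and $\lambda T\gtrsim N^2$. **Under (5), the minimax rate is therefore $n^{s/(2s+1)}(\lambda T)^{-1/2}$.** This covers the strong factor scaling $\lambda\asymp d_1\cdots d_K$ for the indicated values of $T$.

The next result concerns confidence intervals $\mathrm{CI}$, whose length we denote by $|\mathrm{CI}|$.

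**Theorem 4.3 (confidence intervals).** There is a model $P^0\in\mathcal P_0$, with orthonormal loadings and independent factors of strength $\lambda$, for which (i) and (ii) hold.

(i) Suppose $\liminf\inf_{P\in\mathcal P_1}P(\tau\in\mathrm{CI})\ge1-\alpha$. For every $\eta>0$ there is $c_\eta>0$ such that
$$\liminf P^0\big(|\mathrm{CI}|\ge c_\eta n^{1/4}(\lambda T)^{-1/2}\big)\ge1-2\alpha-\eta .$$

(ii) If $|\mathrm{CI}|=o_P(n^{1/4}(\lambda T)^{-1/2})$ under $P^0$, then $\inf_{P\in\mathcal P_1}P(\tau\in\mathrm{CI})\to0$.

(iii) Suppose $\lambda T\gtrsim N^2$. For each $\alpha\in(0,1)$ there is an interval with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P_s$. Its length is at most $C_\alpha m^{s/(2s+1)}(\lambda T)^{-1/2}$, and is $O_P(m^{1/4}(\lambda T)^{-1/2})$ over $\mathcal P_0$.

Part (ii) applies to every interval with the usual length $(\lambda T)^{-1/2}$ under $P^0$, whichever rank selection rule precedes it.

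**Theorem 4.4 (both forms of correlation are needed).** Suppose $\lambda T\gtrsim N^2$. There is an estimator with error $O_P((\lambda T)^{-1/2})$ over the models in $\mathcal P_s$ with $A_2^\top A_2=I$. If $d_2\lesssim T$, the same estimator has this error over the models in $\mathcal P_s$ with $\Sigma_F=I$.

**Remark 4.1 (unknown noise covariance).** The lower bounds remain valid in any larger noise class. For $K=2$, Theorem 4.2 cannot be extended to the full noise class of CHY.

To see this, take $r=s=1$, a small constant $c$, and $\bar c=\sqrt{1-c^2}$. Let $v$ be the normalized projection of $u$ orthogonal to $a^\circ$. Let $b,b'\in\mathbb R^{d_2}$ be orthonormal, and let $f_t,f_t'$ be independent standard normal variables. Consider
$$\mathcal Y_t=f_t\big(\sqrt\lambda a^\circ\mp\tfrac{c^2}2v\big)b^\top+\tfrac12(cf_t+\bar cf_t')B_\pm+\mathcal E_t,\qquad B_\pm=v(\bar cb'\pm cb)^\top,$$
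with Gaussian noise of covariance $I-\frac{\bar c^2}4\mathrm{vec}(B_\pm)\mathrm{vec}(B_\pm)^\top$. The eigenvalues of this covariance lie in $[3/4,1]$. For either sign, $\mathcal Y_t$ is distributed as $f_t(\sqrt\lambda a^\circ b^\top+\frac{c\bar c}2vb'^\top)$ plus white noise. The two targets differ by order $\lambda^{-1/2}$, whatever the value of $T$.

## 5 Conclusion

A strong factor is not protected from the weak factors that accompany it. Under Assumptions 4.1–4.3 and (5), allowing $s$ factors of unrestricted strength multiplies the optimal error for a linear form by $n^{s/(2s+1)}$. Confidence intervals pay $n^{1/4}$ for the mere possibility of one such factor.

Three questions remain open here: the sharp rate for unbalanced dimensions, a polynomial-time initialization valid over all of $\mathcal P_s$, and the upper bound for $K\ge3$ with unknown noise covariance.

## Appendix A. Proofs of the Main Theorems

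### Proof of Theorem 4.1

**Step 1: matching coefficients.** For $x\in[1,2]$, let $J_x$ be the symmetric $s\times s$ matrix with ones next to the diagonal, $x$ in position $(s,s)$, and zeros elsewhere. Its determinant $D_s$ obeys $D_s=-D_{s-2}$, with $D_0=1$ and $D_1=x$. Since $\|J_x\|\le3$, its eigenvalues $z_1,\dots,z_s$ satisfy $3^{1-s}\le|z_l|\le3$.

Define polynomials by $U_0=1$, $U_1=z$ and $U_j=zU_{j-1}-U_{j-2}$. With $\mathbf e_j$ the coordinate vectors, $U_{j-1}(J_x)\mathbf e_1=\mathbf e_j$ for $j\in[s]$. Orthonormal eigenvectors $h_l$ therefore satisfy $h_{lj}=U_{j-1}(z_l)h_{l1}$. In particular, $|h_{l1}|\ge c$.

Let $L$ be a large constant. Put $\phi_0=1$ and $\phi_j(z)=LzU_{j-1}(z)$ for $j\in[s]$. For $\mathbf j=(j_0,\dots,j_K)\in\{0,\dots,s\}^{K+1}$, write $|\mathbf j|=\sum_kj_k$ and
$$c_{\mathbf j}(x)=\mathbf e_1^\top J_x^{-1}\prod_{k=0}^K\phi_{j_k}(J_x)\,\mathbf e_1=\sum_{l=1}^s\frac{h_{l1}^2}{z_l}\prod_{k=0}^K\phi_{j_k}(z_l).$$
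These coefficients have three properties.

(a) *We have $|c_{\mathbf 0}(x)|\le2$ and $|c_{\mathbf 0}(x)-c_{\mathbf 0}(1)|\ge(x-1)/2$.* Indeed, $c_{\mathbf 0}=D_{s-1}/D_s$ equals $1/x$ for odd $s$ and $-x$ for even $s$.

(b) *For $\mathbf j\ne\mathbf 0$, $c_{\mathbf j}$ is a polynomial in $x$, and it is constant if $|\mathbf j|<2s$.* The function $z^{-1}\prod_k\phi_{j_k}(z)$ is a polynomial of degree $|\mathbf j|-1$. Moreover, $\mathbf e_1^\top J_x^q\mathbf e_1$ does not involve $x$ when $q\le2s-2$, because a closed walk from $1$ that uses the loop at $s$ has length at least $2s-1$.

(c) *If $j_k>1+\sum_{k'\ne k}j_{k'}$ for some $k$, then $c_{\mathbf j}\equiv0$.* Here $c_{\mathbf j}=L\,\mathbf e_{j_k}^\top\prod_{k'\ne k}\phi_{j_{k'}}(J_x)\mathbf e_1$. A polynomial of degree $q$ in $J_x$ maps $\mathbf e_1$ to a vector supported on the first $q+1$ coordinates.

**Step 2: the models.** Let $P^0$ have $r$ factors with independent uniform signs as entries, all of strength $\lambda$. Give it orthonormal loadings with $a_{11}=a^\circ$ and $a_{i1}\perp u$ for $2\le i\le r$. Call its stacked signal $\mathcal S^0$.

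Let $v$ be the normalized projection of $u$ orthogonal to $a^\circ$. Define unit vectors
$$\xi_{00}=\mathbf f_1/\sqrt T,\qquad\xi_{01}=v,\qquad\xi_{0k}=a_{1k}\quad(k\ge2).$$
For $j\in[s]$ and $0\le k\le K$, let $\xi_{jk}$ have entries $\chi_{(k,j,i)}/\sqrt{d_k}$, $i\in[d_k]$, where the $\chi$'s are new independent uniform signs. Put $\xi_{\mathbf j}=\otimes_k\xi_{j_kk}$. Let $Q_x$ be the law of
$$\mathcal Y=\mathcal S^0+\mu\sum_{\mathbf j\ne\mathbf 0}c_{\mathbf j}(x)\xi_{\mathbf j}+\mathcal E.\tag{6}$$

With $y_{lk}=\sum_{j=0}^s\phi_j(z_l)\xi_{jk}$, the signal in (6) equals
$$\{\mathcal S^0-\mu c_{\mathbf 0}(x)\xi_{\mathbf 0}\}+\mu\sum_{l=1}^s\frac{h_{l1}^2}{z_l}\,y_{l0}\otimes\cdots\otimes y_{lK}.$$
This is a CP signal with $r+s$ factors. The braces change only $w_1a_{11}$, which becomes $\sqrt\lambda(a^\circ-\vartheta v)$ with $\vartheta=\mu c_{\mathbf 0}(x)/\sqrt{\lambda T}$. Thus
$$\tau=\frac{u^\top a^\circ-\vartheta\,u^\top v}{\sqrt{1+\vartheta^2}}.\tag{7}$$
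Since $u^\top v\ge\sqrt3/2$ and $|\vartheta|\le2\mu/\sqrt n$ is small, the derivative of (7) in $\vartheta$ is at most $-1/2$. Assumption 4.3 holds, and $w_1^2\le2\lambda$.

We next check Assumption 4.2. With respect to $\xi_{0k},\dots,\xi_{sk}$, the vectors $\xi_{0k}$ and $y_{lk}$ have coefficient vectors $(1,0)$ and $(1,Lz_lh_l/h_{l1})$. Any two of these have inner product $1$, and the last $s$ have norms of order $L$. Fix $L$ so large that their normalized Gram matrix is within $\delta/2$ of the identity.

Take $\mathbf f_{r+l}$ to be $\mathrm{sign}(z_l)y_{l0}$, rescaled to have entries of unit variance. Then $F_t$ is bounded, centered and i.i.d., with $\|\Sigma_F-I\|\le\delta/2$. Each $f_{it}$ is a normalized sum of independent signs, so $\mathbb Ef_{it}^4\le3$. This gives the variance condition.

Let $\Omega$ be the event that, for all $j,k\ge1$, the vector $\xi_{jk}$ has absolute inner product at most $n^{-1/4}$ with every other $\xi_{j'k}$ and every mode-$k$ loading of $P^0$. Chebyshev's inequality gives $\mathbb P(\Omega)\to1$. On $\Omega$, the loading condition holds when $\vartheta$ is small and $n$ is large, and $Tw_{r+l}^2\asymp\mu^2$.

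The event $\Omega$ involves only the loadings. Hence $Q_x$ is, up to mass $o(1)$, a mixture of models in the restricted class of the theorem, all with target (7).

**Step 3: a more informative experiment.** We compare $Q_{1+\Delta}$ with $Q_1$, where $0<\Delta\le1$. Split each coefficient in (6) into a fixed part $c_{\mathbf j}(1)$ and a moving part $c_{\mathbf j}(x)-c_{\mathbf j}(1)$. Split $\mathcal E$ into independent Gaussian tensors of equal variance, one for each part. The number of parts is bounded. Reveal each noisy part separately, together with $\mathbf f_1,\dots,\mathbf f_r$. This can only increase the Kullback–Leibler divergence.

In a part indexed by $\mathbf j$, contract each mode having $j_k=0$ with the known vector $\xi_{0k}$. This discards only independent noise. After rescaling, the remaining entries have the form
$$X_e=b_e\chi_e+Z_e,\qquad\chi_e=\prod_{\nu\in e}\chi_\nu,\qquad b_e^2\le C\mu^2\prod_{k:j_k>0}d_k^{-1},$$
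with independent standard normal $Z_e$. Here $e=\{(k,j_k,i_k):j_k>0\}$ is an *edge* on the *vertices* $(k,j,i)$. We let $b_e$ denote the coefficient under $Q_{1+\Delta}$ and omit edges with $b_e=0$. Under $Q_1$, the moving edges are pure noise.

Call $j$ the *level* of the vertex $(k,j,i)$, and define the level of a set as the sum of its levels. Put $\varepsilon=\mu^2/n$. For distinct vertices $\nu,\nu'$,
$$\sum_{e\ni\nu}b_e^2\le C\varepsilon\le1,\qquad\sum_{e\supseteq\{\nu,\nu'\}}b_e^2\le C\varepsilon/n.\tag{8}$$
By (b), every moving edge has level at least $2s$, and hence at least two vertices. The sum of $b_e^2$ over moving edges is at most $C\mu^2\Delta^2$.

**Step 4: percolation.** We claim that, for every vertex set $S$ of size at most $K+1$ and level at least $2s$, and every subfamily $\mathcal A$ of edges,
$$\mathbb E\big[\{\mathbb E(\chi_S\mid X_e,e\in\mathcal A)\}^2\big]\le C(\varepsilon^{2s}+\varepsilon/n).\tag{9}$$

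Open each edge independently with probability $b_e^2$. By Lemma B.1(i), it suffices to bound the probability that $S$ is the symmetric difference of a family of open edges.

Suppose such a family exists, and start from $S_0=S$. While $S_{q-1}$ is nonempty, take its first vertex $\nu_q$ in a fixed ordering. The set $S_{q-1}$ is the symmetric difference of the unused edges of the family, so one of them, $e_q$, contains $\nu_q$. Put $S_q=S_{q-1}\triangle e_q$. Call this step a *collision* if $e_q$ contains another vertex of $S_{q-1}$.

By (c), a step without a collision lowers the level by at most one. Hence either $2s$ steps are made without a collision, or a collision occurs within the first $2s$ steps.

The edges used are distinct, so a given sequence of them is open with probability $\prod_qb_{e_q}^2$. Given the earlier edges, (8) bounds the sum of $b_{e_q}^2$ over the possible $e_q$ by $C\varepsilon$. For collisions the bound is $C\varepsilon/n$, since $|S_{q-1}|\le2s(K+1)$. A union bound gives
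$$(C\varepsilon)^{2s}+\sum_{q=1}^{2s}(C\varepsilon)^{q-1}\frac{C\varepsilon}n,$$
which proves (9).

**Step 5: conclusion.** Moving edges satisfy $b_e^2\le C\varepsilon/n$. Lemma B.1(ii) and (9) yield
$$\mathrm{KL}(Q_{1+\Delta}\|Q_1)\le C\mu^2\Delta^2(\varepsilon^{2s}+\varepsilon/n)\le C\mu^2\Delta^2\varepsilon^{2s}+C\varepsilon^2 .$$
Take $\Delta=c'\min\{1,\mu^{-1}\varepsilon^{-s}\}$. For small $c'$ and $\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/6$.

By (a) and (7), the two targets differ by at least $\mu\Delta/(4\sqrt{\lambda T})$. Every estimator therefore errs by at least half this amount, with probability at least $5/12$, under one of the two mixtures. Removing the mass $o(1)$ outside $\Omega$ proves the theorem. ∎

### Proof of Theorem 4.2

**Step 1: accuracy of the initialization.** Condition on the factors. Put $a_{i0}=\mathbf f_i/\|\mathbf f_i\|$, $A_0=(a_{10},\dots,a_{R0})$ and $\Lambda_i=w_i\|\mathbf f_i\|/\sqrt2$. The tensors $\mathcal Y^\pm$ are independent, and each equals $\mathcal S=\sum_i\Lambda_i\otimes_ka_{ik}$ plus standard Gaussian noise. By Assumption 4.2, with probability tending to one, $A_0^\top A_0\succeq\kappa I$ and $\Lambda_i\ge\sqrt{\lambda T}/2$ for $i\le r$.

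Let $\mathcal D$ be the fitted tensor minus $\mathcal S$, and let $\mathcal Z=\mathcal Y^+-\mathcal S$. Optimality of the fit gives $\|\mathcal D\|_F^2\le2\langle\mathcal Z,\mathcal D\rangle$. The tensor $\mathcal D$ lies in a tensor product of subspaces of dimension at most $2(r+s)$. Expanding it in a product orthonormal basis gives
$$\|\mathcal D\|_F\le C\sup_{\|x_k\|=1}\langle\mathcal Z,\otimes_kx_k\rangle\le C\sqrt N.$$
The last inequality holds with probability tending to one, by a union bound over nets of the $K+1$ spheres.

Apply Lemma B.2 in both directions, using $\sqrt{\lambda T}\gtrsim N$. Every retained term matches a true term, and each of the first $r$ true terms matches a retained term. The Gram conditions make this matching one-to-one. After relabeling and even numbers of sign changes, $[r]\subseteq\mathcal I\subseteq[R]$ and
$$|\hat\Lambda_i-\Lambda_i|+\Lambda_i\max_k\|\hat a_{ik}-a_{ik}\|\le C\sqrt N,\qquad\Lambda_i\gtrsim\sqrt{\lambda T}\gtrsim N\qquad(i\in\mathcal I).\tag{10}$$
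Distinct loadings satisfy $\|a_{i1}\pm a_{11}\|\ge\sqrt{2(1-\delta)}$. Assumption 4.3 therefore ensures that the algorithm chooses the label and sign of $\hat a_{11}$ correctly. It follows that $\hat u\ne0$ and $\hat\omega\gtrsim\sqrt{\lambda T}$. We now also condition on $\mathcal Y^+$.

**Step 2: the projected matrix.** The matrix (2) has independent standard Gaussian noise. In the chosen bases, its mean is
$$\sum_{i=1}^R\Lambda_i\Big(\prod_{k\ne k_1,k_2}g_k^\top a_{ik}\Big)(\Pi_{k_1}a_{ik_1})(\Pi_{k_2}a_{ik_2})^\top .$$
By (10), each term with $i\in\mathcal I\setminus\{1\}$ has Frobenius norm at most $CN/\Lambda_i\le C$.

For $i=1$, we have $|g_1^\top a_{11}|\le C\sqrt N/\Lambda_1$, because $g_1\perp\hat a_{11}$. Replacing $\Lambda_1$ and the $a_{1k}$, $k\ne1$, by their estimates thus changes this term by at most $CN/\Lambda_1\le C$. The resulting matrix has $\hat\omega\,\hat u^\top a_{11}$ in its corner and zeros elsewhere.

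The terms with $i\notin\mathcal I$ sum to a matrix of rank at most $s$. For $k\in\{k_1,k_2\}$, let $\mathcal L_k=\mathrm{span}\{\Pi_ka_{ik}:i\notin\mathcal I\}$. By (10), the matrix with columns $(\hat a_{ik})_{i\in\mathcal I}$ and $(a_{ik})_{i\notin\mathcal I}$ has smallest singular value at least $\sqrt\kappa/2$. Hence $\mathrm{dist}(g_k,\mathcal L_k)\ge\sqrt\kappa/2$.

Write $y\in\mathcal L_k$ in the chosen basis as $(y_1,y_{-1})$, where $y_1=g_k^\top y$. The distance bound gives
$$|y_1|\le\|y\|\le2\kappa^{-1/2}\|y_{-1}\|.\tag{11}$$
On $\mathcal L_k$, the coordinate $y_1$ is therefore a linear function of $y_{-1}$, with norm at most $2/\sqrt\kappa$.

Consequently, up to a remainder of bounded Frobenius norm, the mean of (2) is
$$\begin{pmatrix}\hat\omega\,\hat u^\top a_{11}&0\\0&0\end{pmatrix}+\sqrt m\begin{pmatrix}\theta&\boldsymbol\beta^\top M\\M\boldsymbol\gamma&M\end{pmatrix},\qquad\theta=\boldsymbol\beta^\top M\boldsymbol\gamma,\tag{12}$$
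where $\mathrm{rank}(M)\le s$ and $\|\boldsymbol\beta\|,\|\boldsymbol\gamma\|\le2/\sqrt\kappa$.

The remainder does not affect $O_P$ bounds. Indeed, by Cauchy–Schwarz, a standard Gaussian mean shift of norm $C$ raises a probability $p$ to at most $e^{C^2/2}\sqrt p$. We may thus take (12) as the exact mean.

**Step 3: the error.** Lemma B.3 provides $\pi\in\mathcal B$ with $\theta(\pi)=\theta$ and $\hat\Psi(\rho)-\Psi_\pi(\rho)=O_P(m^{-1/2})$ at the $2s$ values of $\rho$ used. By the choice of $\hat\pi$, the same bound holds for $\Psi_{\hat\pi}(\rho)-\Psi_\pi(\rho)$. Lemma B.4 with $h=m^{-1/(4s+2)}$ gives
$$\theta(\hat\pi)-\theta=O_P(m^{-1/(4s+2)}).$$

Next, $\tau=(u^\top\hat a_{11})(\hat a_{11}^\top a_{11})+\hat u^\top a_{11}$, and $1-\hat a_{11}^\top a_{11}\lesssim N/(\lambda T)\lesssim(\lambda T)^{-1/2}$. With (12), this gives
$$u^\top\hat a_{11}+\frac{\sqrt m}{\hat\omega}(\tilde x-\theta)-\tau=O_P((\lambda T)^{-1/2}).\tag{13}$$
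The theorem follows because $\frac12-\frac1{4s+2}=\frac s{2s+1}$. ∎

### Proof of Theorem 4.3

Use (6) with $s=1$ and $x=1$. Denote its law by $Q^\mu$ and its target by $\tau^\mu$, so that $Q^0=P^0$. By (7),
$$|\tau^\mu-\tau^{\mu'}|\ge|\mu-\mu'|/(2\sqrt{\lambda T}).$$
Under $P^0$, all edges are pure noise. Apply Lemma B.1(ii), listing the one-vertex edges first. Their signs are independent, so they contribute only $\sum b_e^4\le C\mu^4/n$. Every other edge has level at least two, and (9) applies. Hence
$$\mathrm{KL}(Q^\mu\|P^0)\le C\mu^4/n+C\mu^2(\varepsilon^2+\varepsilon/n)\le C\mu^4/n.\tag{14}$$

**Part (i).** Take $\mu=2c_\eta n^{1/4}$, with $c_\eta$ so small that the total variation distance is at most $\eta$. Under $P^0$, the interval contains both $\tau^0$ and $\tau^\mu$ with probability at least $1-2\alpha-\eta-o(1)$.

**Part (ii).** Choose $\ell_n=o(n^{1/4})$ such that $P^0(\sqrt{\lambda T}|\mathrm{CI}|\ge\ell_n)\to0$. Choose integers $q_n\to\infty$ with $q_n\ell_n=o(n^{1/4})$, and put $\mu_i=2i\ell_n$ for $i\in[q_n]$.

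With $P^0$-probability tending to one, the interval contains at most one of the $\tau^{\mu_i}$. Some $i$ therefore has $P^0(\tau^{\mu_i}\in\mathrm{CI})\le1/q_n+o(1)$. By (14), the coverage under $Q^{\mu_i}$ is also $o(1)$. So is the coverage under some component of this mixture that lies in $\mathcal P_1$.

**Part (iii).** In (12), put $p=M\boldsymbol\gamma$, so that $|\theta|\le C\|p\|$. We have $\|\tilde p\|^2-1=\|p\|^2+O_P(m^{-1/2}(1+\|p\|))$, and hence
$$\|p\|^2\le2\big|\|\tilde p\|^2-1\big|+O_P(m^{-1/2}).$$
By (13), for large $C_\alpha$ the interval
$$u^\top\hat a_{11}+\frac{\sqrt m}{\hat\omega}\Big\{\tilde x\pm C_\alpha\Big(\big|\|\tilde p\|^2-1\big|^{1/2}+m^{-1/4}\Big)\Big\}$$
has uniform asymptotic coverage at least $1-\alpha/2$. Over $\mathcal P_0$ we have $p=0$, so its length is $O_P(m^{1/4}(\lambda T)^{-1/2})$. Intersect it with the fixed-length interval of level $1-\alpha/2$ supplied by Theorem 4.2. ∎

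### Proof of Theorem 4.4

Run the algorithm with $(k_1,k_2)=(2,0)$ and $m=\max(d_2,T)$. In (4), replace $\theta(\hat\pi)$ by $\mathrm{Re}\,\hat\Psi(2)_{12}$. The proof of Theorem 4.2 applies to this choice of modes. By (13), Lemma B.3 and (15) below, the error is
$$O_P\big((1+\sqrt m\,\|\boldsymbol\beta\|\|\boldsymbol\gamma\|)(\lambda T)^{-1/2}\big).$$

Put $\eta_k=\|A_k^\top A_k-I\|+N^{-1/2}$. By (10), $\hat a_{1k}$ has inner product $O(\eta_k)$ with the other retained vectors, so $\|g_k-a_{1k}\|\le C\eta_k$. For $y=\Pi_k\sum_{i\notin\mathcal I}\alpha_ia_{ik}$, this gives $|g_k^\top y|\le C\eta_k\|\alpha\|\le C\eta_k\|y\|$. By (11), we may therefore take $\|\boldsymbol\beta\|\le C\eta_2$ and $\|\boldsymbol\gamma\|\le C\eta_0$.

If $A_2^\top A_2=I$, then $\sqrt m\,\eta_2\le1$. If $\Sigma_F=I$ and $d_2\lesssim T$, Assumption 4.2 gives $\sqrt m\,\eta_0=O_P(1)$. ∎

## Appendix B. Technical Lemmas

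Part (i) of the first lemma is the erasure comparison of Abbe and Boix (2018) and Polyanskiy and Wu (2018). We prove the version we need.

**Lemma B.1.** Let $(\chi_\nu)$ be finitely many independent uniform signs, and write $\chi_S=\prod_{\nu\in S}\chi_\nu$. For a finite family of edges, with repetitions allowed, observe $X_e=b_e\chi_e+Z_e$, where $b_e^2\le1$ and the $Z_e$ are independent $N(0,1)$.

(i) Open the edges independently with probabilities $b_e^2$. For any subfamily $\mathcal A$, the quantity $\mathbb E[\{\mathbb E(\chi_S\mid X_e,e\in\mathcal A)\}^2]$ is at most the probability that $S$ is a symmetric difference of open edges.

(ii) Let $Q$ be the law of the observations, and let $Q'$ be their law when $b_e$ is set to zero on a subfamily $\mathcal M$. Order the edges with $\mathcal M$ last. Let $m_e$ be the conditional mean of $\chi_e$ under $Q$, given the preceding observations. Then
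$$\mathrm{KL}(Q\|Q')\le\sum_{e\in\mathcal M}(b_e^4+2b_e^2\,\mathbb Em_e^2).$$

*Proof.* (i) Let $\chi$ be a sign with $\mathbb P(\chi=1)=p\in(0,1)$, and let $X=b\chi+Z$. Write $\varphi_\pm$ for the $N(\pm b,1)$ densities. Bayes' formula and Cauchy–Schwarz give
$$\frac{\mathrm{Var}\,\mathbb E(\chi\mid X)}{\mathrm{Var}\,\chi}=\int\frac{p(1-p)(\varphi_+-\varphi_-)^2}{p\varphi_++(1-p)\varphi_-}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2=2(1-e^{-b^2/2})\le b^2 .$$
An erasure observation, which reveals $\chi$ with probability $b^2$, has ratio exactly $b^2$.

By Jensen's inequality we may take $\mathcal A$ to contain all edges. Replace the $X_e$ by erasure observations one at a time. Given the other current observations $\mathcal F$, the variable $\mathbb E(\chi_S\mid\mathcal F,\chi_e)$ is affine in $\chi_e$. The displayed inequality, applied conditionally on $\mathcal F$, shows that each replacement can only increase the second moment of the conditional mean of $\chi_S$.

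After all replacements, $\chi_S$ is known if $S$ is a symmetric difference of open edges. Otherwise it is uniform.

(ii) Under $Q$, the conditional law of $X_e$ is the mixture of $N(\pm b_e,1)$ with weights $(1\pm m_e)/2$. Its chi-squared divergence from $N(0,1)$ is
$$\cosh(b_e^2)-1+m_e^2\sinh(b_e^2)\le b_e^4+2b_e^2m_e^2 .$$
Apply the chain rule and $\mathrm{KL}\le\chi^2$. ∎

The next lemma is a componentwise form of robust CP uniqueness. Related results appear in Bhaskara et al. (2014) and Auddy and Yuan (2020).

**Lemma B.2.** Let $\mathcal S=\sum_i\Lambda_i\otimes_{k=0}^Ka_{ik}$ and $\mathcal S'=\sum_j\Lambda_j'\otimes_{k=0}^Ka_{jk}'$ each have at most $r+s$ terms, positive weights, unit vectors, and Gram matrices $\succeq\kappa I$. Suppose $\|\mathcal S-\mathcal S'\|_F\le\eta$. If $\Lambda_i/\eta$ exceeds a sufficiently large constant, there is $j$ such that, after an even number of sign changes,
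$$|\Lambda_i-\Lambda_j'|+\Lambda_i\max_k\|a_{ik}-a_{jk}'\|\le C\eta .$$

*Proof.* Choose $b$ with $b^\top a_{i'0}=1\{i'=i\}$ and $\|b\|\le\kappa^{-1/2}$. Contracting mode $0$ with $b$ gives
$$\Big\|\Lambda_i\otimes_{k\ge1}a_{ik}-\sum_j\alpha_j\otimes_{k\ge1}a_{jk}'\Big\|_F\le C\eta,\qquad\alpha_j=\Lambda_j'b^\top a_{j0}' .$$
The mode-$1$ unfolding of the sum is $A_1'\mathrm{diag}(\alpha)B^\top$, where $B$ has columns $\otimes_{k\ge2}a_{jk}'$. The Schur product theorem gives $B^\top B\succeq\kappa I$.

This unfolding is within $C\eta$ of a rank-one matrix. Its second singular value is at least $\kappa$ times the second largest $|\alpha_j|$. Hence all but one of the $\alpha_j$ are $O(\eta)$, and for the remaining index,
$$\|\Lambda_i\otimes_{k\ge1}a_{ik}-\alpha_j\otimes_{k\ge1}a_{jk}'\|_F\le C\eta .$$
Projecting mode $k$ orthogonally to $a_{jk}'$ gives $\sin\angle(a_{ik},a_{jk}')\le C\eta/\Lambda_i$ for $k\ge1$. Exchanging modes $0$ and $1$ gives an index $j'$ with the same bound for $k\ne1$. The Gram condition in mode $2$ forces $j'=j$.

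Align the signs in modes $k\ge1$, compensating each change in mode $0$. Then $|\alpha_j-\Lambda_i|\le C\eta$. Since $\alpha_j>0$, mode $0$ is aligned too. Thus $b^\top a_{j0}'=1+O(\eta/\Lambda_i)$, which gives the bound on $\Lambda_j'$. ∎

The following lemma rests on the isotropic semicircle law (see Knowles and Yin, 2013), in an elementary case that we prove directly.

**Lemma B.3.** Let $M\in\mathbb R^{m\times m}$ have rank at most $s$, and let $\|\boldsymbol\beta\|,\|\boldsymbol\gamma\|\le2/\sqrt\kappa$. Suppose $\tilde M,\tilde p,\tilde q$ equal $M,M\boldsymbol\gamma,M^\top\boldsymbol\beta$ plus independent $N(0,1/m)$ entries. There is $\pi\in\mathcal B$ with $\theta(\pi)=\boldsymbol\beta^\top M\boldsymbol\gamma$ such that, for each fixed $\rho\ge2$,
$$\|\hat\Psi(\rho)-\Psi_\pi(\rho)\|=O_P(m^{-1/2}).$$
The bound is uniform in $M$, with no restriction on $\|M\|$.

*Proof.* Let $\sigma_l$ be the singular values of $M$. Let $\beta_l$ and $\gamma_l$ be the coordinates of $\boldsymbol\beta$ and $\boldsymbol\gamma$ along its left and right singular vectors, respectively. This defines $\pi$. Let $H,V$ be the noiseless versions of $\tilde H,\tilde V$. Inverting the $2\times2$ blocks of $H-\mathrm i\rho I$ gives
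$$\Psi_\pi(\rho)=V^\top(H-\mathrm i\rho I)^{-1}V,\qquad V=HB,\qquad B=\begin{pmatrix}0&\boldsymbol\beta\\\boldsymbol\gamma&0\end{pmatrix}.$$
Put $z=\mathrm i(\rho-\rho^{-1})$, $Z=\tilde M-M$ and $W=\tilde H-H$. Let $G^0=(W-zI)^{-1}$ and $G=(\tilde H-zI)^{-1}$. Both resolvents have norm at most one, and $\|W\|=O_P(1)$.

*The noise resolvent.* For fixed unit vectors $x,y$, the Gaussian Poincaré inequality gives $\mathrm{Var}(x^\top G^0y)\le C/m$. The upper diagonal block of $G^0$ is $z(ZZ^\top+|z|^2I)^{-1}$. Invariance of $Z$ under orthogonal multiplication and transposition therefore gives $\mathbb EG^0=\mathrm i\zeta I$ for some $\zeta>0$.

Take the expected normalized trace of the upper diagonal block of $(W-zI)G^0=I$. Gaussian integration by parts, with $\bar b=m+b$, yields
$$1=|z|\zeta-\frac1{m^2}\sum_{a,b\in[m]}\mathbb E\{(G^0_{\bar ba})^2+G^0_{aa}G^0_{\bar b\bar b}\}=|z|\zeta+\zeta^2+O(1/m).$$
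Thus $\zeta=1/\rho+O(1/m)$. In particular, $x^\top G^0y-(\mathrm i/\rho)x^\top y$ has $L^2$ norm $O(m^{-1/2})$.

*The signal.* Write $H=UDU^\top$, where $D$ is real diagonal and $U$ has $2s$ orthonormal columns. Then
$$\Gamma:=(U^\top G^0U)^{-1}=-\mathrm i\rho I+O_P(m^{-1/2}).$$
The identity $G=G^0-GHG^0$ gives $U^\top GU=(D+\Gamma)^{-1}$. Consequently,
$$V^\top GV=B^\top U\{D-\Gamma+\Gamma(D+\Gamma)^{-1}\Gamma\}U^\top B .$$
For every real diagonal $D$, we have $\|(D-\mathrm i\rho I)^{-1}\|\le1/\rho$. Replacing $\Gamma$ by $-\mathrm i\rho I$ therefore changes the display by $O_P(m^{-1/2})$, uniformly in $D$. The result of this replacement is $\Psi_\pi(\rho)$.

*The noise in $\tilde V$.* The matrix $\Xi=\tilde V-V$ is independent of $G$. Since $GV=\{I-G(W-zI)\}B$ has norm $O_P(1)$, we have $\Xi^\top GV=O_P(m^{-1/2})$.

Given $G$, each entry of $\Xi^\top G\Xi$ has variance $O(1/m)$. Its conditional mean is diagonal and consists of the normalized traces of the two diagonal blocks of $G$. These equal $\mathrm i/\rho+O_P(m^{-1/2})$, because $G-G^0$ has rank at most $2s$ and bounded norm. Adding the terms proves the lemma. ∎

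**Lemma B.4.** Suppose $\pi,\pi'\in\mathcal B$ satisfy $\|\Psi_\pi(\rho)-\Psi_{\pi'}(\rho)\|\le\eta$ for $\rho=2,\dots,2s+1$. Then, for $0<h\le1$,
$$|\theta(\pi)-\theta(\pi')|\le C(h+\eta h^{-2s}).$$

*Proof.* From (3), the diagonal entries of $\Psi_\pi(\rho)$ are $O(\rho)$ for all $\rho>0$, and
$$|\Psi_\pi(\rho)_{12}-\theta(\pi)|\le\sum_l\frac{\sigma_l\rho^2}{\sigma_l^2+\rho^2}|\beta_l\gamma_l|\le\frac\rho2\|\beta\|\|\gamma\|.\tag{15}$$
Let $\Phi=\Psi_\pi-\Psi_{\pi'}$. Both singular values of $\Phi(h)$ are then at least $|\theta(\pi)-\theta(\pi')|-Ch$. Hence
$$|\theta(\pi)-\theta(\pi')|\le Ch+|\det\Phi(h)|^{1/2}.\tag{16}$$

The matrix $\Phi$ is a signed sum of $2s$ terms of the form in (3), which we index by $l\in[2s]$. The determinant of the $l$th term is
$$-\frac{\sigma_l^4\beta_l^2\gamma_l^2}{\sigma_l^2+\rho^2},$$
so one power of its denominator cancels. The cross term of indices $l\ne l'$ in $\det\Phi$ is an affine function of $\rho^2$ divided by $(\sigma_l^2+\rho^2)(\sigma_{l'}^2+\rho^2)$. It follows that
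$$\det\Phi(\rho)\prod_{l=1}^{2s}(\sigma_l^2+\rho^2)$$
is a polynomial in $\rho^2$ of degree at most $2s-1$.

At the $2s$ given values of $\rho$, we have $|\det\Phi(\rho)|\le\eta^2$. Lagrange interpolation gives
$$|\det\Phi(h)|\le C\eta^2\prod_{l=1}^{2s}\frac{\sigma_l^2+(2s+1)^2}{\sigma_l^2+h^2}\le C\eta^2h^{-4s}.$$
Substituting this in (16) completes the proof. ∎
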